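\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\trianglelefteq}

\title{Oracle complexity of quasiconvex spectral functions\\ on Euclidean Jordan algebras}
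\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many first-order oracle calls are needed to minimize a quasiconvex spectral function over a known convex set in a Euclidean Jordan algebra of rank $n \geq 2$. The oracle returns a value and a normal to the strict sublevel set, such as the gradient of a pseudoconvex function. If the set lies in the unit ball of a symmetric norm and the function is $1$-Lipschitz in that norm, then $O(\eps^{-1/2} \log n)$ calls give accuracy $\eps$. The function need not be smooth and the set need not have any symmetry. The same bound holds for minimizing an unknown symmetric norm over a known closed convex set within a factor $1+\eps$. For all $n \geq 2$ and $\eps \leq 10^{-5}$ we find the complexity up to absolute constants, both in the worst case over symmetric norms and for the Euclidean norm. When $n \geq 1/\eps$, the two answers are $\eps^{-1/2} \log n$ and $\min\{\eps^{-2}, \eps^{-1/2} (\log n)^{3/4}\}$. The methods are deterministic, and the lower bounds hold for randomized methods. Only oracle calls are counted, not arithmetic operations.
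\end{abstract}

\section{Introduction}

Many objectives in conic optimization depend only on the eigenvalues of the variable. Unitarily invariant norms, entropies, and condition numbers are of this kind. Euclidean Jordan algebras let us treat them together, whether the variable is a vector, a Hermitian matrix, or an element of a product of second-order cones. If $\V$ is such an algebra, of rank $n$ and with eigenvalue map $\lambda : \V \to \Rn$, these objectives are the \emph{spectral functions} $G = f \circ \lambda$, where $f$ is invariant under permutations.

Transfer principles say that $G$ and $f$ share their convexity properties. For convexity and strict convexity they are found in the work of Lewis \cite{lewis}, Baes \cite{baes}, Jeong and Gowda \cite{jeong-gowda}, and Jeong and Sossa \cite{jeong-sossa}. Baes also passed quasiconvexity from $f$ to $G$. Jeong \cite{jeong} recently obtained two-sided principles for quasiconvexity, pseudoconvexity, and several of their variants. One step in that paper is the observation that the gradient of a symmetric quasiconvex function at a decreasing vector is again a decreasing vector.

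These principles tell us when a spectral function has no spurious minima or critical points. They do not tell us how hard it is to minimize. We study that question for the problem
\[ \min \{ G(\bfx) : \bfx \in K \}, \]
where $K$ is a known convex set with no symmetry and $G$ is a quasiconvex spectral function given by a first-order oracle. For Lipschitz $G$, the center-of-gravity method \cite{levin, newman} reaches accuracy $\eps$ with $O(\dim \V \cdot \log(1/\eps))$ calls, and in the Euclidean norm the normalized subgradient method needs $O(\eps^{-2})$ calls \cite{kiwiel}. Without the spectral assumption, the first bound is optimal at high accuracy and the second in high dimension \cite{nemirovski-yudin}. From the transfer principles one would expect to replace $\dim \V$ by $n$. The closest earlier work that we know is that of Chakrabarty and Swamy \cite{chakrabarty-swamy} on monotone symmetric norms given by an oracle. They show that, up to a factor $1+\eps$, only $O(\eps^{-1} \log n)$ sums of largest coordinates matter.

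We show that the true complexity is smaller than this number of parameters, and we determine it. For $0 < \eps \leq 1$ and $\alpha > 0$, with logarithms to base $2$, put
\begin{equation} \label{eq:H}
H_\alpha(n, \eps) =
\begin{cases}
\eps^{-1/2} \big( \log (2n\sqrt{\eps}) \big)^{\alpha} & \text{if } n\sqrt{\eps} \geq 1, \\[1ex]
n \log \dfrac{2}{n\sqrt{\eps}} & \text{if } n\sqrt{\eps} \leq 1.
\end{cases}
\end{equation}
Suppose that $K$ lies in the unit ball of a symmetric norm and that $G$ is $1$-Lipschitz in that norm. Then $O(H_1(n,\eps))$ calls suffice, and $O(\min\{\eps^{-2}, H_{3/4}(n,\eps)\})$ calls suffice for the Euclidean norm (Theorem \ref{thm:quasiconvex}). Thus $T$ calls give an error $O((\log n)^2/T^2)$. The exponent of $T$ is that of accelerated methods for smooth convex functions, although $G$ need be neither smooth nor convex. For convex $G$, the same bounds hold after adding any known convex function (Theorem \ref{thm:composite}). An unknown symmetric norm can be minimized within a factor $1+\eps$ with $O(H_1(n,\eps))$ calls (Theorem \ref{thm:relative}). For $\eps \leq 10^{-5}$ and in every algebra of rank $n \geq 2$, these bounds are optimal up to absolute constants, the bound for a general norm being optimal in the worst case over norms (Theorem \ref{thm:lower}). If quasiconvexity is weakened to Schur-convexity, $2^{\Omega(H_1(n,\eps))}$ calls can be necessary (Proposition \ref{prop:schur}).

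The proof starts from a nonsmooth form of Jeong's observation: after passing to $\Rn$, both the unknown minimizer and the cuts supplied by the oracle are decreasing vectors. We then run the center-of-gravity method for a log-concave measure that is adapted to decreasing vectors through the Haar basis. Several ingredients are borrowed. Measures with exponential tails on wavelet coefficients, and estimates for their translates, are used in Bayesian statistics \cite{agapiou-dashti-helin}. Correlation inequalities for Gaussian mixtures are developed in \cite{eskenazis-nayar-tkocz}. The exponent $1/2$ is the one in the metric entropy of concave functions of one variable \cite{bronshtein}. The lower bound adapts the nested functions of \cite{nemirovski-yudin} and the string-guessing argument of Braun, Guzm\'an, and Pokutta \cite{braun-guzman-pokutta}.

Section 2 fixes the notation and the oracle model. Section 3 contains the upper bounds, and Section 4 the lower bounds.

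\section{Preliminaries}

We assume $n \geq 2$ throughout. We write $X \lesssim Y$, or $Y \gtrsim X$, if $X \leq cY$ for an absolute constant $c$. A vector $u \in \Rn$ is \emph{decreasing} if $u_1 \geq \cdots \geq u_n$, and $u^{\downarrow}$ is the decreasing rearrangement of $u$. We write $u \dom v$ if
\[ \sum_{i=1}^k u_i \leq \sum_{i=1}^k v_i \quad (1 \leq k < n) \qquad \text{and} \qquad \sum_{i=1}^n u_i = \sum_{i=1}^n v_i. \]
No rearrangement is made here. Majorization, $u \prec v$, means $u^{\downarrow} \dom v^{\downarrow}$. Summation by parts gives
\begin{equation} \label{eq:abel}
u \dom v \text{ and } g \text{ decreasing} \implies \ip{g}{u} \leq \ip{g}{v}.
\end{equation}

A \emph{symmetric norm} on $\Rn$ is a norm invariant under permutations and sign changes of the coordinates. It is monotone in the absolute values of the coordinates, and its dual norm $\norm{\cdot}_*$ is again symmetric. The Euclidean norm is $\norm{\cdot}_2$, and $\one_I$ is the indicator vector of a set $I$. An \emph{ellipsoid} is the image $E$ of the closed Euclidean unit ball under an invertible matrix $A$. Its support function is $h_E(g) = \norm{A^{\top} g}_2$ and its gauge is $|w|_E = \norm{A^{-1} w}_2$.

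\subsection{Euclidean Jordan algebras}

Let $\V$ be a Euclidean Jordan algebra of rank $n$ with inner product $\ip{\bfx}{\bfy} = \tr(\bfx \circ \bfy)$; see \cite{faraut-koranyi}. Examples are $\Rn$ and the real symmetric $n \times n$ matrices. Every $\bfx \in \V$ has the form $\sum_i \lambda_i(\bfx) \bfe_i$, where $\lambda(\bfx)$ is decreasing and $\bfe_1, \ldots, \bfe_n$ is a Jordan frame, which we call a \emph{frame of $\bfx$}. Jordan frames are orthonormal, and $\lambda(\sum_i u_i \bfe_i) = u^{\downarrow}$ for every $u \in \Rn$. We use the standard inequalities of von Neumann and Ky Fan type; see \cite[Section 2.1]{jeong}.

\begin{proposition} \label{prop:fan}
For all $\bfx, \bfy \in \V$, we have $\ip{\bfx}{\bfy} \leq \ip{\lambda(\bfx)}{\lambda(\bfy)}$ and $\lambda(\bfx + \bfy) \dom \lambda(\bfx) + \lambda(\bfy)$.
\end{proposition}

A set or a function is \emph{spectral} if membership in it, or its value, depends only on $\lambda(\bfx)$. A symmetric norm on $\Rn$ defines a norm $\norm{\bfx} = \norm{\lambda(\bfx)}$ on $\V$, which we also call symmetric. The norm $\norm{\bfx}_2$ is the one induced by the inner product. Every symmetric norm satisfies $\norm{\bfx} \leq \norm{\bfy}$ when $\lambda(\bfx) \prec \lambda(\bfy)$.

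For $K \subseteq \V$, define
\[ U(K) = \{ v \in \Rn : \lambda(\bfx) \dom v \text{ for some } \bfx \in K \}. \]
This set contains $\lambda(K)$. By Proposition \ref{prop:fan}, it is convex whenever $K$ is convex.

\subsection{Generalized convexity and oracles}

Let $C \subseteq \V$ be convex. A function $G : C \to \R$ is \emph{quasiconvex} if its sublevel sets are convex. A differentiable $G$ on an open set $C$ is \emph{pseudoconvex} if $G(\bfy) < G(\bfx)$ implies $\ip{\nabla G(\bfx)}{\bfy - \bfx} < 0$. A spectral function is \emph{Schur-convex} if $\lambda(\bfx) \prec \lambda(\bfy)$ implies $G(\bfx) \leq G(\bfy)$. Quasiconvex spectral functions are Schur-convex; see \cite[Section 3]{jeong}.

\begin{definition}
A \emph{first-order oracle} for $G$ returns, at $\bfx \in C$, the value $G(\bfx)$ and an element $\bfs \in \V$ such that
\[ \ip{\bfs}{\bfy - \bfx} \leq 0 \quad \text{for all } \bfy \in C \text{ with } G(\bfy) < G(\bfx). \]
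It may return $\bfs = \mathbf{0}$ only if $\bfx$ minimizes $G$ on $C$.
\end{definition}

By the separation theorem, every quasiconvex function has a first-order oracle. For a pseudoconvex function one can take $\bfs = \nabla G(\bfx)$. For a convex function on $\V$ one can take a subgradient, and we then speak of a \emph{subgradient oracle}.

A \emph{method} knows $\V$, the feasible set $K$, and the parameters of the problem class. It learns about $G$ only through the oracle. As in \cite{nemirovski-yudin}, computation between calls is unrestricted.

\subsection{Two inequalities for measures}

The first result is Gr\"unbaum's inequality \cite{grunbaum}, in the form of \cite[Lemma 5.12]{lovasz-vempala}. The second is \v{S}id\'ak's inequality \cite{sidak}.

\begin{proposition} \label{prop:grunbaum}
For a probability measure on $\Rn$ with a log-concave density, every closed half-space containing the centroid has measure at least $1/e$.
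\end{proposition}

\begin{proposition} \label{prop:sidak}
If $(X_1, \ldots, X_T)$ is a centered Gaussian vector and $\kappa > 0$, then
\[ \Pr \big( |X_t| \leq \kappa \text{ for all } t \big) \geq \prod_{t=1}^T \Pr \big( |X_t| \leq \kappa \big). \]
\end{proposition}

\section{Upper bounds for the oracle complexity}

We first solve a search problem in $\Rn$ and then transfer its solution to $\V$.

\begin{definition} \label{def:search}
A \emph{search} consists of an ellipsoid $E \subseteq \Rn$ and a deterministic rule. In round $t = 1, 2, \ldots$, the rule proposes a point $v_t \in \Rn$, depending on the earlier replies, and receives a nonzero reply $g_t \in \Rn$. A vector $u$ \emph{survives} round $t$ if
\[ \ip{g_t}{v_t - u} \geq h_E(g_t). \]
The search is a \emph{$(\delta, T)$-search} for a symmetric norm $\norm{\cdot}$ if
\begin{itemize}
\item[(a)] $h_E(g) \leq \delta \norm{g}_*$ for every decreasing $g$;
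\item[(b)] whatever the replies, no decreasing $u$ with $\norm{u} \leq 1$ survives all of the first $T$ rounds.
\end{itemize}
\end{definition}

Condition (a) concerns decreasing vectors only. The ellipsoid may therefore reach far outside the ball of radius $\delta$, and this is the source of the gain.

\subsection{The center-of-gravity method with a margin}

For $a \in \Rn$ and $b \in [1, \infty)^n$, define
\[ \Phi_b(a) = \sum_{i=1}^n \bigg( \log b_i + \min \Big\{ \frac{|a_i|}{b_i}, \frac{a_i^2}{b_i^2} \Big\} \bigg). \]
Note that
\begin{equation} \label{eq:scaling}
\Phi_b(ca) \leq c^2 \Phi_b(a) \qquad (c \geq 1).
\end{equation}

\begin{lemma} \label{lem:margin}
Let $E$ be the ellipsoid defined by an invertible matrix $A$, and let $b \in [1,\infty)^n$. There is a search with ellipsoid $E$ such that $T \lesssim \Phi_b(A^{-1}u)$ whenever $u$ survives the first $T$ rounds.
\end{lemma}

\begin{proof}
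After a linear change of variables and a rescaling of the replies, we may assume that $A$ is the identity and $\norm{g_t}_2 = 1$.

Let $\omega(s) = \sqrt{1+s^2}$, and let $\xi_1, \ldots, \xi_n$ be independent with density proportional to $e^{-\omega}$. Fix an absolute constant $\kappa \geq 1$ with $\kappa^2 \geq 12 \, \mathbb{E} \xi_1^2$. Let $\pi$ be the law of $(b_i \xi_i / \kappa)_{i}$. Its density $p$ is log-concave. Put $P_0 = \Rn$, let $v_t$ be the centroid of $\pi$ restricted to $P_{t-1}$, and put
\[ P_t = P_{t-1} \cap \{ v : \ip{g_t}{v - v_t} \leq 0 \}. \]
Applying Proposition \ref{prop:grunbaum} to both sides of each cut, we get
\begin{equation} \label{eq:mass_upper}
0 < \pi(P_T) \leq (1 - 1/e)^T \leq e^{-0.45 \, T}.
\end{equation}
Let $W = \{ w : |\ip{g_t}{w}| \leq 1 \text{ for } t \leq T \}$. If $u$ survives the first $T$ rounds, then $u + W \subseteq P_T$. We bound $\pi(u+W)$ from below in two steps.

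First, the identity
\[ e^{-\sqrt{1+s^2}} = \frac{1}{2\sqrt{\pi}} \int_0^\infty y^{-3/2} e^{-y - 1/(4y)} \, e^{-y s^2} \, dy \]
(in which $\pi$ is the usual constant) shows that $\xi_i$ is a mixture of centered Gaussians. So we may write $\xi_i = \sqrt{Y_i} Z_i$, where the $Z_i$ are standard Gaussian, $Y_i > 0$, and all these variables are independent. Given $Y$, the variables $\ip{g_t}{\xi}$ are jointly Gaussian with variances $s_t^2 = \sum_i g_{t,i}^2 Y_i$, and $\mathbb{E} s_t^2 = \mathbb{E} \xi_1^2$.

We have $\Pr(|Z_1| \leq y) \geq e^{-3/y^2}$ for all $y > 0$. For $y \geq \sqrt{2}$ this follows from Chebyshev's inequality. For $y \leq \sqrt{2}$ the probability is at least $y/4$, while $e^{-3/y^2} \leq y^2/(3e) \leq y/4$. Proposition \ref{prop:sidak} and Jensen's inequality now give
\begin{equation} \label{eq:slabs}
\Pr(\xi/\kappa \in W) \geq \mathbb{E} \exp \Big( - \frac{3}{\kappa^2} \sum_{t=1}^T s_t^2 \Big) \geq e^{-T/4}.
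\end{equation}

Second, $\omega$ is even, $|\omega'| \leq 1$, and $\omega'' \leq 1$. Hence
\[ \tfrac12 \big( \omega(r+s) + \omega(r-s) \big) \leq \omega(s) + \min\{ |r|, r^2 \}. \]
Also $\omega(s/b_i) \leq \omega(s)$. If $p_0$ is the density of $\xi/\kappa$, it follows that
\[ \sqrt{p(u+w) \, p(u-w)} \geq e^{-\Phi_b(\kappa u)} p_0(w) \qquad (w \in \Rn). \]
Since $W = -W$, the arithmetic-geometric mean inequality, \eqref{eq:scaling}, and \eqref{eq:slabs} yield
\[ \pi(u+W) = \int_W \frac{p(u+w) + p(u-w)}{2} \, dw \geq e^{-\kappa^2 \Phi_b(u) - T/4}. \]
Comparison with \eqref{eq:mass_upper} gives $T \leq 5 \kappa^2 \Phi_b(u)$.
\end{proof}

\begin{remark}
For $A$ the identity and all $b_i = 1$, the lemma gives $T \lesssim \min\{\norm{u}_2^2, \norm{u}_1\}$. The first term is the classical perceptron bound. The second pairs an $\ell_1$ radius with a Euclidean margin, a setting of the kind raised by Guzm\'an \cite{guzman}, and we claim no priority for that special case.
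\end{remark}

\subsection{Coordinates for decreasing vectors}

We divide $\{1, \ldots, n\}$ into intervals, called \emph{blocks}. Let $p$ be the largest integer with $2^{p+1} - 2 \leq n$. Starting from each end, take consecutive blocks of lengths $1, 2, \ldots, 2^{p-1}$. Fewer than $2^{p+1}$ indices remain in the middle, and we divide them into blocks whose lengths are distinct powers of two. Every length is then a power of two and occurs at most three times, and each block $I$ satisfies
\begin{equation} \label{eq:blocks}
|I| \leq \min I \qquad \text{and} \qquad |I| \leq n + 1 - \max I.
\end{equation}

Write $|u|_I = \max_{i \in I} |u_i|$. For a real number $m \geq 1$, put $k_I = \min\{m, |I|\}$. Then
\begin{equation} \label{eq:count}
\sum_I k_I \leq \sum_I k_I \log \frac{2m}{k_I} \lesssim H_1(n, m^{-2}).
\end{equation}
Indeed, with $k = \min\{m,n\}$, the blocks of length at most $m$ contribute $\lesssim k \log(2m/k)$, by summation over powers of two. Longer blocks exist only if $n > m$. There are then at most $3 \log(2n/m)$ of them, and each contributes $m$.

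\begin{lemma} \label{lem:envelope}
If $u$ is decreasing, then $\norm{\sum_I |u|_I \one_I} \leq 2 \norm{u}$ for every symmetric norm.
\end{lemma}

\begin{proof}
Let $\bar{u} = \sum_I |u|_I \one_I$ and $s \geq 0$. The set $\{i : u_i > s\}$ is an initial segment, and $\{i : u_i < -s\}$ is a final segment. By \eqref{eq:blocks}, the blocks that meet such a segment cover at most twice its length. So $\bar{u}$ has at most twice as many entries above $s$ as $|u|$ has. Hence $\bar{u}^{\downarrow}_{2j-1} \leq |u|^{\downarrow}_j$ whenever $2j - 1 \leq n$. The odd-indexed and the even-indexed entries of $\bar{u}^{\downarrow}$ therefore form two vectors of norm at most $\norm{u}$.
\end{proof}

\begin{lemma} \label{lem:haar}
Given $m \geq 1$ and numbers $\sigma_I > 0$, there are an invertible matrix $A$ and $b \in [1,\infty)^n$ such that, for all decreasing $g$ and $u$,
\begin{align}
\norm{A^{\top} g}_2 &\lesssim \frac{1}{m^2} \Big( \sum_I \big( \sigma_I \, |I| \, |g|_I \big)^2 \Big)^{1/2}, \label{eq:haar_g} \\
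\Phi_b(A^{-1} u) &\lesssim H_1(n, m^{-2}) + \sum_I \frac{k_I |u|_I}{\sigma_I}. \label{eq:haar_u}
\end{align}
\end{lemma}

\begin{proof}
The Haar basis of a block $I$ consists of $\one_I$ and the vectors $\chi_J$, where $J$ runs through the intervals of length at least $2$ obtained from $I$ by repeated halving, including $I$ itself. Here $\chi_J$ is $1$ on the first half of $J$, $-1$ on the second half, and $0$ elsewhere. Taken over all blocks, these vectors form an orthogonal basis of $\Rn$.

For a power of two $r \leq |I|$, let $\mathcal{B}(I,r)$ be the set of basis vectors of $I$ whose support has size $|I|/r$. It has at most $2r$ elements. If $g$ is decreasing, then
\[ 0 \leq \ip{g}{\chi_J} \leq \tfrac12 |J| \, (g_{\min J} - g_{\max J}). \]
The differences on the right, summed over disjoint $J \subseteq I$, total at most $2|g|_I$. Allowing for $\one_I$ when $r = 1$, we obtain
\begin{equation} \label{eq:level}
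\sum_{\chi \in \mathcal{B}(I,r)} |\ip{g}{\chi}| \leq \frac{2 |I| \, |g|_I}{r}.
\end{equation}

Let the column of $A$ indexed by $\chi \in \mathcal{B}(I,r)$ be $\sigma_I \beta_{I,r} \chi$, and define $b_\chi$, by
\[ \beta_{I,r} = \frac{r}{m^2} \min \Big\{ \frac{r}{k_I}, \frac{k_I}{r} \Big\}^{1/2}, \qquad
b_\chi = \begin{cases} 1/(r \beta_{I,r}) & \text{if } r \leq k_I, \\ 1 & \text{if } r > k_I. \end{cases} \]
For $r \leq k_I$ we have $b_\chi = (m/r)^2 (k_I/r)^{1/2}$, so $1 \leq b_\chi \leq (m/r)^{5/2}$.

Since $\sum_r \beta_{I,r}/r \lesssim m^{-2}$, inequality \eqref{eq:level} shows that the coordinates of $A^{\top} g$ belonging to $I$ have $\ell_1$ norm $\lesssim m^{-2} \sigma_I |I| \, |g|_I$. This proves \eqref{eq:haar_g}.

Next let $a = A^{-1}u$, so that $a_\chi = r \ip{u}{\chi} / (|I| \sigma_I \beta_{I,r})$. Applying \eqref{eq:level} to $u$ gives
\[ \sum_{\chi \in \mathcal{B}(I,r)} |a_\chi| \leq \frac{2 |u|_I}{\sigma_I \beta_{I,r}}. \]
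The levels $r \leq k_I$ therefore contribute to $\Phi_b(a)$ at most
\[ \sum_{r \leq k_I} \Big( 5 r \log \frac{m}{r} + \frac{2 r |u|_I}{\sigma_I} \Big) \lesssim k_I \log \frac{2m}{k_I} + \frac{k_I |u|_I}{\sigma_I}. \]
If there is a level $r > k_I$, then $k_I = m$ and $1/\beta_{I,r} = m (m/r)^{1/2}$. These levels together contribute $\lesssim k_I |u|_I / \sigma_I$. Summing over $I$ and using \eqref{eq:count} proves \eqref{eq:haar_u}.
\end{proof}

The weights $\sigma_I$ must be matched to the norm. The next lemma is an approximate form of Lozanovskii's factorization \cite{lozanovskii}. We prove it by an iteration similar to Khachiyan's rounding procedure \cite{khachiyan}, so that it also applies to an unknown norm.

\begin{lemma} \label{lem:weights}
Let $\norm{\cdot}$ be a symmetric norm, $m \geq 1$, and $M = \sum_I k_I$. With at most $8M$ evaluations of the norm and a subgradient, one can find $\sigma_I > 0$ such that
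\[ \Big\Vert \sum_I \sigma_I \one_I \Big\Vert \leq 1 \qquad \text{and} \qquad \sum_I \frac{k_I a_I}{\sigma_I} \leq 7M \Big\Vert \sum_I a_I \one_I \Big\Vert \quad \text{for all } a_I \geq 0. \]
\end{lemma}

\begin{proof}
Put $N(a) = \norm{\sum_I a_I \one_I}$. Start with $\tau^0_I = k_I \norm{\one_I}$, which takes at most $M$ evaluations. At step $t$, let $\sigma^t_I = k_I / \tau^t_I$ and $D_t = N(\sigma^t)$. If $D_t \leq 1$, stop and return $\sigma^t$. Otherwise take a subgradient $\gamma^t$ of $N$ at $\sigma^t$ and put $\tau^{t+1} = \tau^t + \gamma^t$.

We have $\ip{\gamma^t}{\sigma^t} = D_t$ and $\ip{\gamma^t}{a} \leq N(a)$ for all $a$. Since $N$ is invariant under sign changes and $\sigma^t$ is positive, it follows that $0 \leq \gamma^t_I \leq \norm{\one_I} \leq \tau^t_I$. In particular, $D_t$ is nonincreasing. For $a \geq 0$ we have $a_I \norm{\one_I} \leq N(a)$, and hence $\ip{\tau^t}{a} \leq (M+t) N(a)$. It remains to show that there are fewer than $6M$ updates.

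Let $\Psi_t = \sum_I k_I \log \tau^t_I$. As $\log(1+y) \geq y$ on $[0,1]$, we have $\Psi_{t+1} - \Psi_t \geq D_t$. By concavity of the logarithm,
\[ \Psi_{t+s} - \Psi_t \leq M \log \frac{\ip{\tau^{t+s}}{\sigma^t}}{M} \leq M \log \Big( 1 + \frac{s D_t}{M} \Big). \]
Suppose that $D_t, \ldots, D_{t+s-1}$ all lie in $(2^j, 2^{j+1}]$, where $j \geq 0$, and put $y = 2^{j+1} s / M$. The two estimates give $y/2 \leq \log(1+y)$. Thus $y < 6$, that is, $s < 3M 2^{-j}$. Summing over $j$ completes the proof.
\end{proof}

\begin{proposition} \label{prop:search}
Let $0 < \eps \leq 1$.
\begin{itemize}
\item[$(i)$] Every symmetric norm has an $(\eps/3, T)$-search with $T \lesssim H_1(n,\eps)$. The search can be constructed from $\lesssim H_1(n,\eps)$ evaluations of the norm and a subgradient.
\item[$(ii)$] The Euclidean norm has an $(\eps/3, T)$-search with $T \lesssim \min\{\eps^{-2}, H_{3/4}(n,\eps)\}$.
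\end{itemize}
\end{proposition}

\begin{proof}
Let $H \geq 1$ denote the claimed bound. It suffices to find $A$ and $b$ such that $\norm{A^{\top} g}_2 \lesssim \eps \norm{g}_*$ for decreasing $g$, and $\Phi_b(A^{-1}u) \lesssim H$ for decreasing $u$ with $\norm{u} \leq 1$. Dividing $A$ by an absolute constant then gives condition (a) of Definition \ref{def:search}. By \eqref{eq:scaling} and Lemma \ref{lem:margin}, condition (b) holds once $T$ exceeds a constant multiple of $H$.

$(i)$ Take $m = \eps^{-1/2}$, the weights of Lemma \ref{lem:weights}, and the pair $A, b$ of Lemma \ref{lem:haar}. By \eqref{eq:count}, $M \lesssim H_1(n,\eps)$. Lemma \ref{lem:envelope}, applied to the dual norm, gives
\[ \norm{A^{\top} g}_2 \lesssim \eps \sum_I \sigma_I |I| \, |g|_I = \eps \Big\langle \sum_I \sigma_I \one_I, \, \sum_I |g|_I \one_I \Big\rangle \leq 2 \eps \norm{g}_*. \]
Lemmas \ref{lem:weights} and \ref{lem:envelope} give $\sum_I k_I |u|_I / \sigma_I \leq 14 M$. Hence $\Phi_b(A^{-1}u) \lesssim H_1(n,\eps)$.

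$(ii)$ Taking $A$ to be $\eps$ times the identity and all $b_i = 1$ gives the bound $\eps^{-2}$. If $n\sqrt{\eps} \leq 1$, then $H_{3/4} = H_1$ and $(i)$ applies. Otherwise let $\Lambda = \log(2n\sqrt{\eps}) \geq 1$. If $\Lambda > \eps^{-2}$, the minimum equals $\eps^{-2}$ and we are done. In the remaining case, apply Lemma \ref{lem:haar} with
\[ m = \eps^{-1/2} \Lambda^{-1/4} \in [1, n], \qquad \sigma_I = (\Lambda |I|)^{-1/2}. \]
Since $\log(2n/m) \leq 2\Lambda$, we have $H_1(n, m^{-2}) \leq 2m\Lambda$. Then \eqref{eq:count} gives $\sum_I k_I^2 \leq m \sum_I k_I \lesssim m^2 \Lambda$. By Lemma \ref{lem:envelope} and the Cauchy--Schwarz inequality,
\begin{align*}
\norm{A^{\top} g}_2 &\lesssim m^{-2} \Lambda^{-1/2} \Big( \sum_I |I| \, |g|_I^2 \Big)^{1/2} \leq 2 \eps \norm{g}_2, \\
\Phi_b(A^{-1}u) &\lesssim m \Lambda + \Lambda^{1/2} \Big( \sum_I k_I^2 \Big)^{1/2} \Big( \sum_I |I| \, |u|_I^2 \Big)^{1/2} \lesssim m \Lambda = H_{3/4}(n,\eps). \qedhere
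\end{align*}
\end{proof}

\subsection{Transfer to Euclidean Jordan algebras}

We use the following consequence of the separation theorem. If $U \subseteq \Rn$ is a nonempty convex set disjoint from $v_t + E$, there is $g_t \neq 0$ with $\ip{g_t}{u} \leq \ip{g_t}{v_t} - h_E(g_t)$ for all $u \in U$. We call $g_t$ a \emph{separating reply} for $U$. Every point of $U$ survives it.

\begin{theorem} \label{thm:quasiconvex}
Let $\norm{\cdot}$ be a symmetric norm, $0 < \eps \leq 1$, $R > 0$, and let $K$ be a nonempty convex subset of $\{\bfx \in \V : \norm{\bfx} \leq R\}$. There is a deterministic method with the following property. Let $G$ be any quasiconvex spectral function on a convex spectral set $C \supseteq K$, given by any first-order oracle, and set $G = +\infty$ outside $C$. The method makes $\lesssim H_1(n,\eps)$ calls, all at points of $K$, and returns $\hat{\bfx} \in K$ with
\begin{equation} \label{eq:guarantee}
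G(\hat{\bfx}) \leq \inf_{\bfy \in K} \ \sup_{\norm{\bfz - \bfy} \leq \eps R} G(\bfz).
\end{equation}
In particular, if $G$ is finite and $L$-Lipschitz on the closed $\eps R$-neighborhood of $K$, then
\[ G(\hat{\bfx}) \leq \inf_K G + \eps L R. \]
For the Euclidean norm, the number of calls can be taken $\lesssim \min\{\eps^{-2}, H_{3/4}(n,\eps)\}$.
\end{theorem}

\begin{proof}
By scaling, assume $R = 1$. Run $T$ rounds of the search in Proposition \ref{prop:search}, with the following replies. If $v_t + E$ is disjoint from $U(K)$, give a separating reply for $U(K)$. Otherwise choose $\bfx_t \in K$ and $w_t \in E$ with
\[ \lambda(\bfx_t) \dom v_t + w_t, \]
and call the oracle at $\bfx_t$ to obtain $\bfs_t$. If $\bfs_t = \mathbf{0}$, return the global minimizer $\bfx_t$. If not, reply with $g_t = \lambda(\bfs_t)$. Since the points of $\lambda(K)$ survive every separating reply, at least one call is made. At the end, return the queried point $\hat{\bfx}$ with the smallest value.

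Suppose that \eqref{eq:guarantee} fails. Then there is $\bfy \in K$ such that $G(\bfz) < G(\bfx_t)$ for every queried point $\bfx_t$ and every $\bfz$ with $\norm{\bfz - \bfy} \leq \eps$. We show that $u = \lambda(\bfy)$ survives all rounds, which contradicts condition (b). Only rounds with an oracle call need to be checked.

Choose $d \in \Rn$ with $\norm{d} \leq \eps$ and $\ip{g_t}{d} = \eps \norm{g_t}_*$. Let $(\bfe_i)$ be a frame of $\bfy$ and $(\bfe'_i)$ a frame of $\bfs_t$, and put
\[ \bfz = \sum_i (u_i + d_i) \bfe_i, \qquad \bfz' = \sum_i (u_i + d_i) \bfe'_i. \]
Then $\norm{\bfz - \bfy} \leq \eps$ and $\lambda(\bfz') = \lambda(\bfz)$, so $G(\bfz') < G(\bfx_t)$. The oracle inequality, Proposition \ref{prop:fan}, and \eqref{eq:abel} give
\[ \ip{g_t}{u + d} = \ip{\bfs_t}{\bfz'} \leq \ip{\bfs_t}{\bfx_t} \leq \ip{g_t}{\lambda(\bfx_t)} \leq \ip{g_t}{v_t} + h_E(g_t). \]
Since $g_t$ is decreasing, condition (a) yields
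\[ \ip{g_t}{v_t - u} \geq \eps \norm{g_t}_* - h_E(g_t) \geq h_E(g_t). \qedhere \]
\end{proof}

\begin{example}
Let $P \geq 0$ be convex and $Q > 0$ be concave, both spectral on an open convex spectral set. Then $G = P/Q$ is quasiconvex, and any subgradient at $\bfx$ of the convex function $P - G(\bfx) Q$ is a valid oracle answer. Theorem \ref{thm:quasiconvex} therefore covers the condition number $\lambda_1/\lambda_n$ on the interior of the symmetric cone, as well as ratios that involve all the eigenvalues.
\end{example}

We next treat the sum of a convex spectral function and a known convex function. This includes regularized least squares and the evaluation of proximal maps.

\begin{theorem} \label{thm:composite}
Let $\norm{\cdot}$, $\eps$, $R$, and $K$ be as in Theorem \ref{thm:quasiconvex}, let $L > 0$, and let $\Theta : K \to \R$ be a known convex function. There is a deterministic method that, for every convex $L$-Lipschitz spectral function $G : \V \to \R$ given by a subgradient oracle, returns $\hat{\bfx} \in K$ with
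\[ (\Theta + G)(\hat{\bfx}) \leq \inf_K (\Theta + G) + \eps L R. \]
The number of calls satisfies the bounds of Theorem \ref{thm:quasiconvex}.
\end{theorem}

\begin{proof}
By scaling, assume $L = R = 1$. Use the search of Proposition \ref{prop:search}, put $\delta = \eps/3$, and define
\[ \varphi(v) = \inf \big\{ \Theta(\bfx) + \delta |w|_E : \bfx \in K, \ w \in \Rn, \ \lambda(\bfx) \dom v + w \big\}. \]
A convex function on a bounded convex set is bounded below, so $\varphi$ is finite. It is convex by Proposition \ref{prop:fan}, and it is $\delta$-Lipschitz for $|\cdot|_E$.

In round $t$, choose a pair $(\bfx_t, w_t)$ that attains $\varphi(v_t)$ within $\delta$, and a subgradient $\gamma_t$ of $\varphi$ at $v_t$. Then $h_E(\gamma_t) \leq \delta$. Call the oracle at $\bfx_t$ to obtain $\bfs_t$, and let $q_t = \lambda(\bfs_t)$. Testing $\bfs_t$ against the span of its own frame shows that $\norm{q_t}_* \leq 1$, so $h_E(q_t) \leq \delta$.

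Let $\bfy \in K$ and $u = \lambda(\bfy)$. Apply the subgradient inequality to the element with coordinates $u$ in a frame of $\bfs_t$. With Proposition \ref{prop:fan} and \eqref{eq:abel}, this gives
\[ G(\bfy) \geq G(\bfx_t) + \ip{q_t}{u - \lambda(\bfx_t)} \geq G(\bfx_t) + \ip{q_t}{u - v_t} - \delta |w_t|_E. \]
Also,
\[ \Theta(\bfy) \geq \varphi(u) \geq \Theta(\bfx_t) + \delta |w_t|_E - \delta + \ip{\gamma_t}{u - v_t}. \]
Put $g_t = q_t + \gamma_t$. Then $h_E(g_t) \leq 2\delta$, and adding the two inequalities gives
\[ \ip{g_t}{v_t - u} \geq (\Theta + G)(\bfx_t) - (\Theta + G)(\bfy) - \delta. \]
If $g_t = 0$, return $\bfx_t$, whose error is at most $\delta$. Otherwise reply with $g_t$, and after $T$ rounds return the queried point with the smallest value of $\Theta + G$. If that value exceeded $(\Theta + G)(\bfy) + 3\delta$, then $u$ would survive every round, contrary to (b).
\end{proof}

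When $G$ is itself a symmetric norm, no radius, Lipschitz constant, or reference norm has to be given.

\begin{theorem} \label{thm:relative}
Let $K \subseteq \V$ be nonempty, closed, and convex, and let $0 < \eps \leq 1$. There is a deterministic method that, for every symmetric norm $G$ on $\V$ given by a subgradient oracle, makes $\lesssim H_1(n,\eps)$ calls at points of $\V$ and returns $\hat{\bfx} \in K$ with $G(\hat{\bfx}) \leq (1+\eps) \min_K G$.
\end{theorem}

\begin{proof}
We may assume $\mathbf{0} \notin K$. Write $G(\bfx) = \norm{\lambda(\bfx)}$. Calls in the span of a fixed Jordan frame give values and subgradients of $\norm{\cdot}$ on $\Rn$. By Proposition \ref{prop:search}$(i)$, we can therefore construct a $(\delta, T)$-search for this norm, with $\delta = \eps/3$, within the stated number of calls.

In round $t$, consider all triples $(c, \bfx, w)$ with
\[ c > 0, \qquad \bfx \in K, \qquad w \in E, \qquad c \lambda(\bfx) \dom v_t + w. \]
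If there is none, give a separating reply for $U(\bigcup_{c > 0} cK)$. Otherwise choose a triple $(c_t, \bfx_t, w_t)$ with the largest $c$. Such a triple exists, because $c\lambda(\bfx) \prec v_t + w$ implies $c \norm{\bfx}_2 \leq \norm{v_t + w}_2$, and $K$ is closed and avoids $\mathbf{0}$. Call the oracle at $\bfx_t$ to obtain $\bfs_t$, and put $c'_t = (1 + 2\delta)/G(\bfx_t)$.
\begin{itemize}
\item If $c_t \geq c'_t$, reply with $g_t = \lambda(\bfs_t)$.
\item If $c_t < c'_t$, give a separating reply for $U(\bigcup_{c \geq c'_t} cK)$, which is disjoint from $v_t + E$.
\end{itemize}
Both unions above are convex. After $T$ rounds, return the point $\bfx_t$ with the smallest value.

Let $\bfy$ minimize $G$ on $K$, and put $u = \lambda(\bfy)/G(\bfy)$, so that $\norm{u} = 1$. Suppose that no round produces a point with $G(\bfx_t) \leq (1+2\delta) G(\bfy)$. Then $1/G(\bfy) > c'_t$ whenever $c'_t$ is defined, so $u$ survives every separating reply. In the other rounds we have $\ip{\bfs_t}{\bfx_t} = G(\bfx_t)$ and $\norm{g_t}_* \leq 1$. Hence
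\[ 1 + 2\delta \leq c_t G(\bfx_t) \leq \ip{g_t}{c_t \lambda(\bfx_t)} \leq \ip{g_t}{v_t} + \delta. \]
As $\ip{g_t}{u} \leq 1$, this gives $\ip{g_t}{v_t - u} \geq \delta \geq h_E(g_t)$. So $u$ survives every round, contrary to (b).
\end{proof}

\section{Lower bounds for the oracle complexity}

In this section a method may be randomized and may call the oracle anywhere in $\V$. Its output must lie in $K$. We use the symmetric norms
\[ \norm{\bfx}_{(k)} = \frac{1}{\sqrt{k}} \sum_{i=1}^k |\lambda(\bfx)|^{\downarrow}_i, \qquad \norm{\bfx}_{\mathrm{w}} = \max_{1 \leq k \leq n} \norm{\bfx}_{(k)} \leq \norm{\bfx}_2. \]
The first lemma constructs a cube on which many of the norms $\norm{\cdot}_{(k)}$ can be prescribed.

\begin{lemma} \label{lem:cube}
Let $m$ and $q$ be integers with $1 \leq m \leq q$ and $2 \leq q \leq n$. Put $\eta = 1/(40m^2)$ and $\Lambda = \log(2q/m)$. There are an integer $N \geq 1$ with $N \gtrsim m\Lambda$, indices $k_1 < \cdots < k_{2N} \leq q$, and an affine map $t \mapsto \bfx(t)$ from $[-1,1]^N$ to $\V$ such that
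\[ \norm{\bfx(t)}_{(k_{2i-1})} = 1 + \eta t_i, \qquad \norm{\bfx(t)}_{(k_{2i})} = 1 - \eta t_i \qquad (1 \leq i \leq N), \]
and such that $\norm{\bfx(t)}_{\mathrm{w}} \leq 2$ and $\norm{\bfx(t)}_2 \leq 3\sqrt{\Lambda}$.
\end{lemma}

\begin{proof}
Let $k_1 = \lceil m/2 \rceil$ and $k_{j+1} = \lceil (1 + 1/m) k_j \rceil$, and let $\nu$ be the number of terms that are at most $q$. The sequence contains all integers from $k_1$ to $m+1$, so $\nu \geq \max\{2, m/2\}$. Also $k_{j+1} \leq (1 + 3/m) k_j$, so $q < k_{\nu+1} \leq m e^{3\nu/m}$. Thus $N = \lfloor \nu/2 \rfloor$ satisfies $N \geq 1$ and $N \gtrsim m\Lambda$.

Put $\tau_{2i-1} = t_i$ and $\tau_{2i} = -t_i$. Let $S$ be the piecewise linear function that interpolates
\[ S(0) = 0, \qquad S(k_j) = (1 + \eta \tau_j) \sqrt{k_j} \quad (1 \leq j \leq 2N), \]
and is constant beyond $k_{2N}$. We claim that $S$ is concave and nondecreasing. Consider the lines
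\[ L_j(k) = (1 + \eta \tau_j) \frac{k + k_j}{2\sqrt{k_j}}. \]
They have positive slopes and intercepts, and $L_j(k_j) = S(k_j)$. For $l \neq j$,
\[ \frac{(k_l + k_j)^2}{4 k_l k_j} \geq 1 + \frac{1}{4m(m+1)} \geq 1 + 5\eta \geq \Big( \frac{1+\eta}{1-\eta} \Big)^2, \]
so $L_j(k_l) \geq S(k_l)$. Thus $S$ agrees at every $k_j$ with the concave increasing function $\min_j L_j$. Replacing the value of that function at $0$ by $0$ only increases the first slope, and the claim follows.

The vector $u$ with $u_k = S(k) - S(k-1)$ is therefore nonnegative, decreasing, and affine in $t$. Fix a Jordan frame and put $\bfx(t) = \sum_k u_k \bfe_k$. The stated identities hold by construction. Since $S(k) \leq 2\sqrt{k}$, we have $\norm{\bfx(t)}_{\mathrm{w}} \leq 2$ and $u_k \leq 2/\sqrt{k}$. The first $k_1$ entries of $u$ are equal, and those beyond $q$ vanish. Hence $\norm{u}_2^2 \leq 4 + 4 \ln(q/k_1) \leq 9\Lambda$.
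\end{proof}

In the setting of this lemma, let $K_0 = \{\bfx(t) : t \in [-1,1]^N\}$ and define
\[ \rho_i(\bfx) = \tfrac12 \big( \norm{\bfx}_{(k_{2i-1})} + \norm{\bfx}_{(k_{2i})} \big), \qquad d_i(\bfx) = \tfrac12 \big( \norm{\bfx}_{(k_{2i-1})} - \norm{\bfx}_{(k_{2i})} \big). \]
Then $\rho_i(\bfx(t)) = 1$ and $d_i(\bfx(t)) = \eta t_i$.

\begin{lemma} \label{lem:bits}
Let $B \geq 1$ be an integer and $\Delta = \eta \, 16^{-B}$. There is a finite family of symmetric norms $G$, each with a subgradient oracle, such that $G \leq 2 \norm{\cdot}_{\mathrm{w}}$, $\min_{K_0} G \leq 1$, and the following holds. Suppose that a method makes at most $T$ calls and, for each $G$ in the family, returns $\hat{\bfx} \in K_0$ with $G(\hat{\bfx}) < \min_{K_0} G + \Delta$ with probability at least $2/3$. Then $T \geq NB/6$.
\end{lemma}

\begin{proof}
\emph{Functions of one variable.} For a finite string $\theta$ of signs, define $\psi_\theta : \R \to \R$ recursively. For the empty string let $\psi_\theta = 0$. If $\theta = (\theta_1, \theta')$, let
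\[ \psi_\theta(s) = \max \Big\{ -\theta_1 s, \ \frac{\psi_{\theta'}(4s - 2\theta_1) - 2}{16} \Big\}. \]
Put $\mu_j = -2 \sum_{l=1}^j 16^{-l} \in (-2/15, 0]$, so that $\mu_{j+1} = (\mu_j - 2)/16$. The following hold for strings of length $j$, by induction on $j$.
\begin{itemize}
\item[(1)] $\mu_j \leq \psi_\theta(s) \leq |s|$ for all $s$.
\item[(2)] $\psi_\theta(s_\theta) = \mu_j$ at some point with $|s_\theta| \leq 2/3$.
\item[(3)] If $\theta \neq \tilde{\theta}$, then $\max\{\psi_\theta(s), \psi_{\tilde{\theta}}(s)\} \geq \mu_j + 2 \cdot 16^{-j}$ for all $s$.
\end{itemize}
For (1), the second term in the maximum lies between $\mu_j$ and $|s|/4$. For (2), take $s_\theta = \theta_1/2 + s_{\theta'}/4$ and note that $-\theta_1 s_\theta \leq -1/3$. For (3), if the first signs differ, the maximum is at least $|s| \geq 0 \geq \mu_j + 1/8$. If they agree, use the recursion.

Now let $\theta$ have length $B$. Put $y_0(s) = s$ and $y_j = 4y_{j-1} - 2\theta_j$. Unwinding the recursion gives $\psi_\theta = \max\{\ell_1, \ldots, \ell_{B+1}\}$, where
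\[ \ell_{j+1} = \mu_j - 16^{-j} \theta_{j+1} y_j \quad (0 \leq j < B), \qquad \ell_{B+1} = \mu_B. \]
Each $\ell_j$ is affine, with slope and intercept in $[-1,1]$. For $j \leq B$, it depends only on $\theta_1, \ldots, \theta_j$. Unwinding only $j < B$ steps and using (1) gives
\begin{equation} \label{eq:envelope}
\psi_\theta \leq \max \big\{ \ell_1, \ldots, \ell_j, \ \mu_j + 16^{-j} |y_j| \big\}.
\end{equation}
The right side depends only on $\theta_1, \ldots, \theta_j$. At any given $s$, its last term equals $\ell_{j+1}(s)$ for at least one of the two values of $\theta_{j+1}$.

\emph{The norms.} Let $\vartheta = (\theta^1, \ldots, \theta^N)$ consist of $N$ strings of length $B$, and let $\ell_{ij}(s) = c_{ij} + c'_{ij} s$ be the affine functions associated with $\theta^i$. Define
\[ G_{ij} = \Big( 1 + \frac{\eta c_{ij}}{2} \Big) \rho_i + \frac{c'_{ij}}{2} \, d_i, \qquad G_\vartheta = \max_{i,j} G_{ij}. \]
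Each $G_{ij}$ is a combination of $\norm{\cdot}_{(k_{2i-1})}$ and $\norm{\cdot}_{(k_{2i})}$ with positive coefficients of sum at most $2$. So $G_\vartheta$ is a symmetric norm, and $G_\vartheta \leq 2\norm{\cdot}_{\mathrm{w}}$. For $\bfx \neq \mathbf{0}$,
\begin{equation} \label{eq:piece}
G_{ij}(\bfx) = \rho_i(\bfx) \Big( 1 + \frac{\eta}{2} \, \ell_{ij}(s_i) \Big), \qquad s_i = \frac{d_i(\bfx)}{\eta \rho_i(\bfx)}.
\end{equation}
In particular, $G_\vartheta(\bfx(t)) = 1 + \frac{\eta}{2} \max_i \psi_{\theta^i}(t_i)$. By (1) and (2), the minimum on $K_0$ is $1 + \eta \mu_B/2 \leq 1$. By (3), a point of $K_0$ has error less than $\Delta$ for at most one $\vartheta$.

For each function that occurs as some $G_{ij}$, fix one subgradient at each point. At $\bfx \neq \mathbf{0}$, the oracle finds the lexicographically first pair $(i,j)$ that attains $G_\vartheta(\bfx)$, and returns the value and the fixed subgradient of $G_{ij}$. At $\mathbf{0}$ it returns the zero subgradient.

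\emph{Each call reveals few signs.} Choose $\vartheta$ uniformly at random and fix the internal randomness of the method. We answer its calls by revealing signs one at a time, from left to right in each string. Call $G_{ij}$ \emph{known} once the first $\min\{j, B\}$ signs of $\theta^i$ are revealed.

Consider a call at $\bfx \neq \mathbf{0}$. For each $i$, the revealed signs give an upper bound for $\max_j G_{ij}(\bfx)$, by \eqref{eq:envelope} and \eqref{eq:piece}. If all of $\theta^i$ is revealed, we use the exact value instead. Take the first $i$ for which this bound is largest. If a known $G_{ij}$ attains the bound, then the first such $j$ gives the pair used by the oracle, and we answer the call. Otherwise we reveal the next sign of $\theta^i$. With conditional probability at least $1/2$, the next function $G_{ij}$ attains the bound, and we answer the call with it. If it does not, we update the bounds and repeat.

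The unrevealed signs remain independent and uniform. So each call reveals at most $2$ signs in expectation, and all $NB$ signs are revealed with probability at most $2T/(NB)$. If some sign is still hidden at the end, the output succeeds with conditional probability at most $1/2$. The probability of success is thus at most $1/2 + T/(NB)$. Averaging over the randomness of the method gives $T \geq NB/6$.
\end{proof}

\begin{theorem} \label{thm:lower}
Let $\V$ have rank $n \geq 2$, and let $0 < \eps \leq 10^{-5}$. In each of the following cases there are a polytope $K \subseteq \V$ and a finite family of symmetric norms $G$, with subgradient oracles, that have the stated properties. The bound on $T$ applies to every method that makes at most $T$ calls and succeeds with probability at least $2/3$ for each $G$ in the family.
\begin{itemize}
\item[$(i)$] Success means $G(\hat{\bfx}) \leq (1+\eps) \min_K G$, and $T \gtrsim H_1(n,\eps)$.
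\item[$(ii)$] $K$ lies in the unit ball of $\norm{\cdot}_{\mathrm{w}}$, each $G$ is $1$-Lipschitz in this norm, success means $G(\hat{\bfx}) \leq \min_K G + \eps$, and $T \gtrsim H_1(n,\eps)$.
\item[$(iii)$] $K$ lies in the unit ball of $\norm{\cdot}_2$, each $G$ is $1$-Lipschitz in this norm, success means $G(\hat{\bfx}) \leq \min_K G + \eps$, and $T \gtrsim \min\{\eps^{-2}, H_{3/4}(n,\eps)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the family of Lemma \ref{lem:bits}. In case $(i)$ take $G$ on $K_0$. In case $(ii)$ take $G/2$ on $K_0/2$, and in case $(iii)$ take $G/2$ on $K_0/(3\sqrt{\Lambda})$. Success then gives a point of $K_0$ whose error for $G$ is at most $\eps$, $4\eps$, or $6\sqrt{\Lambda}\,\eps$, respectively.

Put $M = 1/(100\sqrt{\eps}) \geq 3$. Since $\Delta = 1/(640 \cdot 16^{B-1} m^2)$, these errors are less than $\Delta$ provided that
\begin{equation} \label{eq:parameters}
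16^{B-1} m^2 \leq M^2 \ \text{ in cases $(i)$ and $(ii)$}, \qquad 16^{B-1} m^2 \sqrt{\Lambda} \leq M^2 \ \text{ in case $(iii)$}.
\end{equation}
Under this condition, Lemma \ref{lem:bits} gives $T \geq NB/6 \gtrsim B m \Lambda$.

If $n \leq M$, take $m = q = n$ and $B = 1 + \lfloor \frac12 \log(M/n) \rfloor$. Then $\Lambda = 1$, condition \eqref{eq:parameters} holds, and
\[ Bm\Lambda \gtrsim n \log \frac{2}{n\sqrt{\eps}} = H_1(n,\eps) = H_{3/4}(n,\eps). \]

Now let $n > M$. Take $B = 1$, and note that $H_\alpha(n,\eps) \lesssim M (\log(2n/M))^{\alpha}$ for $\alpha \in \{3/4, 1\}$. In cases $(i)$ and $(ii)$, the choice $m = \lfloor M \rfloor$, $q = n$ gives the result. In case $(iii)$, take
\[ \Lambda = \big\lfloor \min\{ M^4, \log(2n/M) \} \big\rfloor, \qquad m = \lfloor M \Lambda^{-1/4} \rfloor, \qquad q = 2^{\Lambda - 1} m. \]
Then $1 \leq m \leq q \leq n$ and $\Lambda = \log(2q/m)$. Also $q \geq 2$, because $m \geq 3$ when $\Lambda = 1$. Condition \eqref{eq:parameters} holds, and
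\[ m\Lambda \gtrsim M \Lambda^{3/4} \gtrsim \min\{\eps^{-2}, H_{3/4}(n,\eps)\}. \qedhere \]
\end{proof}

Norms are quasiconvex, and subgradient oracles are first-order oracles. Theorem \ref{thm:lower} therefore matches Theorems \ref{thm:quasiconvex}, \ref{thm:composite}, and \ref{thm:relative}.

Schur-convexity is the main tool in the proofs of the transfer principles. Our last result shows that it cannot replace quasiconvexity here. An oracle is \emph{local} if its answer at $\bfx$ is the same for any two functions that agree near $\bfx$.

\begin{proposition} \label{prop:schur}
Let $0 < \eps \leq 10^{-5}$. There are a polytope $K$ in the unit ball of $\norm{\cdot}_{\mathrm{w}}$ and a finite family of Schur-convex spectral functions on $\V$, each $1$-Lipschitz in this norm, with the following property. If a method makes at most $T$ calls to a local oracle and minimizes each of them on $K$ within $\eps$ with probability at least $2/3$, then $\log T \gtrsim H_1(n,\eps)$.
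\end{proposition}

\begin{proof}
Take the parameters from case $(ii)$ above, so that $NB \gtrsim H_1(n,\eps)$ and $\Delta > 4\eps$. Let $\Gamma \subseteq [-1,1]$ consist of $16^B$ equally spaced points, including $\pm 1$. For $a \in \Gamma^N$, define
\[ F = \min_i \rho_i, \qquad F_a = \min \Big\{ F, \ \max_i \big( \rho_i + |d_i - \eta a_i| \big) - \Delta \Big\}. \]
We have
\[ \rho_i + |d_i - \eta a_i| = \max \big\{ \norm{\cdot}_{(k_{2i-1})} - \eta a_i, \ \norm{\cdot}_{(k_{2i})} + \eta a_i \big\}, \]
so $F_a$ is Schur-convex and $1$-Lipschitz. It equals $F$ outside the closed set
\[ Z_a = \{ \bfx : |d_i(\bfx) - \eta a_i| \leq \Delta \text{ for all } i \}. \]
These sets are pairwise disjoint, since the spacing of $\Gamma$ exceeds $2\Delta/\eta$. On $K_0$ we have $F = 1$, while $F_a(\bfx(a)) = 1 - \Delta$. So an output with error at most $2\eps$ must lie in $Z_a$.

Fix the randomness of the method and run it on $F$. Its calls and its output meet at most $T+1$ of the sets $Z_a$. For every other $a$, the run on $F_a$ is identical and fails. Hence $T + 1 \geq \frac23 \cdot 16^{NB}$, and so $T \geq 2^{NB}$. Finally, take $K = K_0/2$ and the functions $\bfx \mapsto F_a(2\bfx)/2$.
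\end{proof}

\section{Concluding remarks}

Transfer principles reduce questions about a spectral function from $\dim \V$ variables to $n$. For minimizing a Lipschitz quasiconvex spectral function over a known convex set, we have shown that the number of oracle calls grows at most logarithmically with $n$ at fixed accuracy, and we have found its order in the worst symmetric norm and in the Euclidean norm.

These results concern information only. Each round requires the centroid of a log-concave measure on $\Rn$ and the solution of a convex problem over $K$ with Ky Fan constraints. We have not analyzed the arithmetic cost of these steps. It would be useful to know whether a method with inexpensive iterations attains the same bounds.

Two further questions remain. The first is to find the complexity for each individual symmetric norm, since the exponents $1$ and $3/4$ show that it depends on the norm. The second is to treat Fan-Theobald-von Neumann systems \cite{gowda}, where the range of the eigenvalue map takes the place of the cone of decreasing vectors and an analogue of Lemma \ref{lem:haar} would be needed.

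\begin{thebibliography}{99}

\bibitem{agapiou-dashti-helin} S. Agapiou, M. Dashti, and T. Helin, Rates of contraction of posterior distributions based on $p$-exponential priors, \emph{Bernoulli} 27 (2021), 1616--1642.

\bibitem{baes} M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, \emph{Linear Algebra Appl.} 422 (2007), 664--700.

\bibitem{braun-guzman-pokutta} G. Braun, C. Guzm\'an, and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, \emph{IEEE Trans. Inform. Theory} 63 (2017), 4709--4724.

\bibitem{bronshtein} E. M. Bronshtein, $\eps$-entropy of convex sets and functions, \emph{Siberian Math. J.} 17 (1976), 393--398.

\bibitem{chakrabarty-swamy} D. Chakrabarty and C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, \emph{Proc. 51st ACM Symposium on Theory of Computing}, 2019; arXiv:1811.05022.

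\bibitem{eskenazis-nayar-tkocz} A. Eskenazis, P. Nayar, and T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, \emph{Ann. Probab.} 46 (2018), 2908--2945.

\bibitem{faraut-koranyi} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{gowda} M. S. Gowda, Optimizing certain combinations of spectral and linear/distance functions over spectral sets, arXiv:1902.06640, 2019.

\bibitem{grunbaum} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{guzman} C. Guzm\'an, Open problem: the oracle complexity of smooth convex optimization in nonstandard settings, \emph{Proc. 28th Conference on Learning Theory}, 2015.

\bibitem{jeong} J. Jeong, Generalized convexity of spectral functions on Euclidean Jordan algebras, arXiv preprint, June 2026.

\bibitem{jeong-gowda} J. Jeong and M. S. Gowda, Spectral sets and functions on Euclidean Jordan algebras, \emph{Linear Algebra Appl.} 518 (2017), 31--56.

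\bibitem{jeong-sossa} J. Jeong and D. Sossa, Commutation principles for nonsmooth variational problems on Euclidean Jordan algebras, arXiv:2403.09578, 2024.

\bibitem{khachiyan} L. G. Khachiyan, Rounding of polytopes in the real number model of computation, \emph{Math. Oper. Res.} 21 (1996), 307--320.

\bibitem{kiwiel} K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, \emph{Math. Program.} 90 (2001), 1--25.

\bibitem{levin} A. Yu. Levin, On an algorithm for the minimization of convex functions, \emph{Soviet Math. Dokl.} 6 (1965), 286--290.

\bibitem{lewis} A. S. Lewis, Convex analysis on the Hermitian matrices, \emph{SIAM J. Optim.} 6 (1996), 164--177.

\bibitem{lovasz-vempala} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{lozanovskii} G. Ya. Lozanovskii, On some Banach lattices, \emph{Siberian Math. J.} 10 (1969), 419--431.

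\bibitem{nemirovski-yudin} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{newman} D. J. Newman, Location of the maximum on unimodal surfaces, \emph{J. ACM} 12 (1965), 395--398.

\bibitem{sidak} Z. \v{S}id\'ak, Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} 62 (1967), 626--633.

\end{thebibliography}

\end{document}
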